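\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide,times,natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\noindent{\LARGE\textbf{A short proof of the central limit theorem\\[.15cm] for the spectral estimator of covolatility}}\\[.6cm]
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\textbf{ABSTRACT. Bibinger and Rei\ss{} proved that their spectral estimator of the integrated covolatility of two noisily observed diffusions is asymptotically normal, with oracle weights and with weights estimated from the same data. We give a short, self-contained proof of both statements. A first-moment bound takes the place of the asymptotic equivalence of experiments. After a change of the frequency variable, the estimated weights are separated from the data by the fundamental theorem of calculus, so no tightness argument in a function space is needed. The limit variance follows from a real substitution, in a form without case distinction.}

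\section{Introduction\label{sec:1}}
When a diffusion is recorded $n$ times with additive noise, its volatility can be estimated at rate $n^{-1/4}$ and no faster, as shown by \citet{gloter}. For the integrated volatility this rate is reached by the multi-scale, kernel and pre-averaging methods of \citet{zhang}, \citet{bn} and \citet{jlmpv}. \citet{reiss} also attained the optimal variance under time-varying volatility, by expanding the data in a trigonometric basis on short blocks and weighting the frequencies locally.

\citet{br} carried this construction over to the covariation of two synchronously observed processes with correlated noise. Their main result, Theorem 3 of that article, is a central limit theorem for the spectral estimator of covolatility (SPECV) in an oracle and an adaptive version. Its proof has three substantial parts. A chain of three Le Cam equivalences, based on Hellinger bounds for Gaussian measures, leads to a model with blockwise constant volatility. The dependence between the estimated weights and the data is controlled by Kolmogorov's tightness criterion for a random field indexed by symmetric matrices. The variance is computed with the residue theorem.

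Later work has widened the scope. \citet{bhmr} reach the multivariate efficiency bound with matrix-valued weights, again by way of asymptotic equivalence. \citet{ab}, who are closest to us in working directly with the discrete observations, obtain functional limit theorems under stochastic volatility from the stable convergence theory of \citet{jacod}. Both articles assume that the noise components are independent.

The purpose of this note is to prove the theorem of \citet{br} in full, with correlated noise and an arbitrary pilot estimator, from moment bounds and Lyapunov's central limit theorem. The main device is to index a frequency by the share $\theta\in[0,1]$ with which the signal enters its covariance matrix. Up to a known factor, the optimal weight is then a smooth function on a compact set, and all bounds on the weights follow without calculation. Writing this function as the integral of its $\theta$-derivative bounds the effect of the pilot, path by path, by its error times a random variable that does not involve the pilot.

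To our knowledge this treatment of the weights is new. The other ingredients are known. The sine basis diagonalizes the parametric model in \citet{gloter} and \citet{curci}. Freezing the volatility on blocks while keeping the Brownian motion is routine in high-frequency statistics, see \citet{jlmpv} and, for spectral estimators, \citet{ab}. The coarse grid, the comparison with an oracle on that grid and the use of Lipschitz bounds for the weights come from \citet{br}. The integration in $\theta$ is a form of Abel summation, and the variance integral is a classical instance of the Cauchy--Schl\"omilch substitution, see \citet{cs}.

Section \ref{sec:2} describes the model and the coupling bound. The estimator and the theorem are stated in Section \ref{sec:3}, and Section \ref{sec:4} compares the proofs. The two appendices contain all arguments. No result of the articles above is used in them.

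\section{Coupling of the discrete observations and a locally parametric model\label{sec:2}}
The data are
\begin{equation}\label{E0}\tag{$\mathcal{E}_0$}
\tilde\bZ_{i/n}=\bZ_{i/n}+\eps_i,\quad 0\le i\le n,\qquad \bZ_t=\bZ_0+\int_0^t\Sigma_s^{1/2}\,d\bB_s,
\end{equation}
where $\bB$ is a planar standard Brownian motion and the errors $\eps_i\sim\mathbf{N}(0,\bH)$ are independent of each other and of $\bB$. We write
\[
\Sigma_t=\begin{pmatrix}(\sigma^X_t)^2&\rho_t\sigma^X_t\sigma^Y_t\\ \rho_t\sigma^X_t\sigma^Y_t&(\sigma^Y_t)^2\end{pmatrix},\qquad
\bH=\begin{pmatrix}\eta_X^2&\eta_{XY}\\ \eta_{XY}&\eta_Y^2\end{pmatrix},
\]
and the target is $IC=\int_0^1\rho_t\sigma_t^X\sigma_t^Y\,dt$. Let $\|\cdot\|$ be the spectral norm, $\|\cdot\|_\infty$ its supremum over $[0,1]$, and $\lfloor t\rfloor_h=h\lfloor t/h\rfloor$.

\begin{assump}\label{A1}
The matrix $\bH$ is known and positive definite. The function $\Sigma$ is deterministic. For some $\alpha\in(1/2,1]$ and $R,\underline\Sigma>0$, the eigenvalues of $\Sigma_t$ lie in $[\underline\Sigma,R]$ and $\|\Sigma_t-\Sigma_s\|\le R|t-s|^\alpha$ for all $s,t\in[0,1]$.
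\end{assump}

\begin{assump}\label{A2}
The block length $h=h_n$ is such that $h^{-1}$ and $N:=nh$ are integers, $m:=\sqrt n\,h\to\infty$ and $n^{1/4}h^\alpha\to0$.
\end{assump}

Assumption \ref{A2} includes the choice $h\sim n^{-1/2}\log n$ of \citet{br}. Throughout, $n$ is large, and the constants implied by $\lesssim$ depend only on $\alpha,R,\underline\Sigma$ and $\bH$. Unless stated otherwise, $j$ runs over the frequencies $1,\dots,N$ and $k$ over the blocks $0,\dots,h^{-1}-1$.

\begin{defi}
With $\Delta\tilde\bZ_i=\tilde\bZ_{i/n}-\tilde\bZ_{(i-1)/n}$, the spectral statistics are
\begin{equation}\label{S}
S_{jk}=(S^X_{jk},S^Y_{jk})^\top=\sqrt{\frac2h}\,\sum_{l=1}^{N-1}\sin\Big(\frac{j\pi l}{N}\Big)\,\Delta\tilde\bZ_{kN+l}.
\end{equation}
The noise factor and the signal share of frequency $j$ are
\[
\lambda_j=4n\sin^2\Big(\frac{j\pi}{2N}\Big),\qquad \theta_j=\frac1{1+\lambda_j}.
\]
\end{defi}

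In the notation of \citet{br}, $S_{jk}=\|\Phi_{jk}\|_n^{-1}(\tilde x_{jk},\tilde y_{jk})^\top$ and $\lambda_j=\|\Phi_{jk}\|_n^{-2}/n$, where $\|\Phi_{jk}\|_n^{-1}$ stands for $2n\sin(j\pi/(2N))$. The top frequency is degenerate, $S_{Nk}=0$. We keep it so that the estimator is exactly theirs.

From $2y/\pi\le\sin y\le y$ on $[0,\pi/2]$ we get $4(j/m)^2\le\lambda_j\le\pi^2(j/m)^2$. Hence
\begin{equation}\label{sums}
m\lesssim\sum_j\theta_j^2\le\sum_j\theta_j\le\int_0^\infty\frac{dy}{1+4(y/m)^2}\lesssim m,
\end{equation}
where the lower bound comes from the terms $j\le m$.

\begin{prop}\label{coupling}
Under Assumptions \ref{A1} and \ref{A2} there are, on an extension of the probability space, independent vectors $G_{jk}\sim\mathbf{N}(0,\Sigma_{kh}+\lambda_j\bH)$ such that
\begin{equation}\label{eqcoupling}
n^{-1/2}\sum_{k,j}\theta_j^2\;\E\big|S^X_{jk}S^Y_{jk}-G^X_{jk}G^Y_{jk}\big|\lesssim h^\alpha .
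\end{equation}
\end{prop}

The proof, in Appendix \ref{sec:app1}, uses no cancellation between blocks or frequencies. This is why the bound will apply to data-dependent weights as well.

\section{Asymptotic normality of the local spectral estimator\label{sec:3}}
If $G\sim\mathbf{N}(0,M)$, then $\E[(G^XG^Y)^2]=M_{11}M_{22}+2M_{12}^2$. So $G^XG^Y$ has mean $M_{12}$ and variance
\[
q(M):=M_{11}M_{22}+M_{12}^2 .
\]
For positive definite $M$ we have $q(M+\lambda\bH)=a+b\lambda+c\lambda^2$ with
\begin{equation}\label{abc}
a=q(M),\qquad b=\eta_Y^2M_{11}+\eta_X^2M_{22}+2\eta_{XY}M_{12},\qquad c=q(\bH).
\end{equation}
All three are positive, since $\eta_Y^2M_{11}+\eta_X^2M_{22}\ge2(\eta_X^2\eta_Y^2M_{11}M_{22})^{1/2}>2|\eta_{XY}M_{12}|$. Define the inverse-variance weights and the local variance by
\begin{equation}\label{w}
w_j(M)=\frac{q(M+\lambda_j\bH)^{-1}}{\sum_{l=1}^Nq(M+\lambda_l\bH)^{-1}},\qquad V(M)=2\sqrt{a\,\big(b+2\sqrt{ac}\big)} .
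\end{equation}
For a possibly random function $\Gamma$ on $[0,1]$ with positive definite values, put
\begin{equation}\label{SPECV}
\widehat{IC}_n(\Gamma)=\sum_kh\sum_jw_j(\Gamma_{kh})\big(S^X_{jk}S^Y_{jk}-\lambda_j\eta_{XY}\big),
\end{equation}
and write $\Gamma^r_t=\Gamma_{\lfloor t\rfloor_r}$. The oracle SPECV is $\widehat{IC}_n(\Sigma)$. The adaptive SPECV is $\widehat{IC}_n(\hat\Sigma^r)$, where $\hat\Sigma$ is a pilot estimator with symmetric values and $r$ is a coarse block length. Its definition on the event that $\hat\Sigma^r$ fails to be positive definite is immaterial.

\begin{theo}[\citealp{br}, Theorem 3]\label{theo}
Grant Assumptions \ref{A1} and \ref{A2} in model \eqref{E0}. Then
\begin{equation}\label{clt}
n^{1/4}\big(\widehat{IC}_n(\Sigma)-IC\big)\rightsquigarrow\mathbf{N}\Big(0,\int_0^1V(\Sigma_t)\,dt\Big).
\end{equation}
Let further $r\to0$ with $r/h\in\N$, and let $\hat\Sigma$ be any pilot estimator with $\|\hat\Sigma-\Sigma\|_\infty=o_P(\sqrt r)$. Then
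\begin{equation}\label{clt2}
n^{1/4}\big(\widehat{IC}_n(\hat\Sigma^r)-IC\big)\rightsquigarrow\mathbf{N}\Big(0,\int_0^1V(\Sigma_t)\,dt\Big).
\end{equation}
\end{theo}

The pilot may depend on the data in any way. The original hypothesis, $\|\hat\Sigma-\Sigma\|_\infty=o_P(\delta_n)$ with $\sqrt r/\delta_n\to\infty$, implies ours.

\begin{remark}
The variance is the original one. With $A=b/\sqrt c$ and $B=4a$, \citet{br} give the local variance as $c^{1/4}\mathfrak v$, where
\[
\mathfrak v=\frac{\sqrt{2(A^2-B)B}}{s_+-\sgn(A^2-B)\,s_-},\qquad s_\pm=\sqrt{A\pm\sqrt{A^2-B}},
\]
and non-real roots are taken in the upper half plane. Let $A^2\ne B$. Then $s_+^2+s_-^2=2A$ and $s_+s_-=\sgn(A^2-B)\sqrt B$, so the squared denominator is $2(A-\sqrt B)$. Numerator and denominator lie both on the positive real axis or both on the positive imaginary axis. Thus $\mathfrak v=(B(A+\sqrt B))^{1/2}$, that is, $c^{1/4}\mathfrak v=V$. At $A^2=B$ the quotient has to be read as its continuous extension.
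\end{remark}

\begin{remark}
As in \citet{br}, the theorem is stated for equidistant times and passes to designs $t_i=F^{-1}(i/n)$ by a change of time. Such data follow \eqref{E0} with $\Sigma^F=(\Sigma\circ F^{-1})(F^{-1})'$, which has the same integral as $\Sigma$. The hypotheses and the variance then refer to $\Sigma^F$.
\end{remark}

For completeness we check that the pilot suggested by \citet{br} is admissible. Let $\mathcal K_t$ index $K$ consecutive blocks, one of which contains $t$.

\begin{prop}\label{pilot}
Under Assumptions \ref{A1} and \ref{A2} and for $\log n\le K\le h^{-1}$, the estimator $\hat\Sigma_t=K^{-1}\sum_{k\in\mathcal K_t}(S_{1k}S_{1k}^\top-\lambda_1\bH)$ satisfies
\[
\|\hat\Sigma-\Sigma\|_\infty=O_P\big((Kh)^\alpha+\sqrt{\log (n)/K}\big).
\]
\end{prop}

For $h\sim n^{-1/2}\log n$ and $K\sim n^{\alpha/(2\alpha+1)}$ this is $O_P(n^{-\alpha/(4\alpha+2)}\log n)=o_P(n^{-1/8})$, so one may take $r\sim n^{-1/4}$.

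\section{Discussion\label{sec:4}}
Asymptotic equivalence compares all statistics in two models at once, while the theorem concerns one weighted sum of products. For this sum, freezing the volatility costs $O(h^\alpha)$ in $L^1$. That is negligible under the same condition $n^{1/4}h^\alpha\to0$ that the equivalence proof uses. We therefore neither use nor reprove Theorems 1 and 2 of \citet{br}. They keep their own interest, in particular for the transfer of lower bounds.

For the estimated weights a termwise bound is not quite enough. On a coarse block the normalized estimation error has size $\sqrt r$. Taking absolute values frequency by frequency gives $\sqrt{rm}$ instead, which would require a pilot error $o_P(\sqrt{r/m})$. The original proof avoids this loss by treating the pilot value as the index of a three-parameter random field and bounding fourth moments of its increments. We use that the frequencies are linearly ordered. A smooth function of $\theta$ is a superposition of indicator functions, whatever the pilot value. So only sums over the frequencies below a cut-off have to be bounded, and by independence their variances are at most that of the full sum.

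\appendix
\section{Appendix: Proof of the coupling bound\label{sec:app1}}
\subsection*{Proof of Proposition \ref{coupling}}
Let $\tilde\bZ^h$ be given by \eqref{E0} with $\Sigma_{\lfloor s\rfloor_h}$ in place of $\Sigma_s$, and with the same $\bB$ and $\eps_i$. For $j<N$, let $G_{jk}$ be the statistic \eqref{S} computed from $\tilde\bZ^h$. Block $k$ involves only the increments of $\bB$ in $[kh,(k+1)h]$ and $\eps_{kN},\dots,\eps_{kN+N-1}$, so different blocks are independent. Within a block,
\[
\E\big[\Delta\tilde\bZ^h_{kN+l}(\Delta\tilde\bZ^h_{kN+l'})^\top\big]=n^{-1}\delta_{ll'}\Sigma_{kh}+D_{ll'}\bH,\qquad 1\le l,l'<N,
\]
where $D$ is the tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. The vectors $u_j=\big(\sqrt{2/N}\sin(j\pi l/N)\big)_{1\le l<N}$, $j<N$, have length one, because $\sum_{l=0}^{N-1}\cos(2\pi jl/N)=0$. The identity
\[
2\sin(ly)-\sin((l-1)y)-\sin((l+1)y)=4\sin^2(y/2)\sin(ly)
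\]
gives $Du_j=(\lambda_j/n)u_j$. These eigenvalues are distinct, so the $u_j$ are orthonormal. Since $G_{jk}=\sqrt n\sum_lu_j(l)\Delta\tilde\bZ^h_{kN+l}$, we obtain $\E[G_{jk}G_{j'k}^\top]=\delta_{jj'}(\Sigma_{kh}+\lambda_j\bH)$. Being jointly Gaussian and centred, the $G_{jk}$ are independent with the stated laws.

Let $\phi_{jk}$ equal $\sqrt n\,u_j(l)$ on the $l$th sampling interval of block $k$, $1\le l<N$, and zero elsewhere. Then $\int\phi_{jk}^2=1$, and the noise cancels in
\[
S_{jk}-G_{jk}=\int\phi_{jk}(s)\big(\Sigma_s^{1/2}-\Sigma_{kh}^{1/2}\big)\,d\bB_s .
\]
The square root is smooth on positive definite matrices, hence Lipschitz on the compact convex set of those with eigenvalues in $[\underline\Sigma,R]$. By the It\^o isometry, $\E|S_{jk}-G_{jk}|^2\lesssim h^{2\alpha}$. As $\E|G_{jk}|^2\lesssim\theta_j^{-1}$ and $\theta_j\le1$, the Cauchy--Schwarz inequality yields
\[
\E\big|S^X_{jk}S^Y_{jk}-G^X_{jk}G^Y_{jk}\big|\le\E\big[|S_{jk}-G_{jk}|\,\big(2|G_{jk}|+|S_{jk}-G_{jk}|\big)\big]\lesssim h^\alpha\theta_j^{-1}.
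\]
By \eqref{sums}, the terms $j<N$ contribute $\lesssim h^\alpha m^{-1}\sum_j\theta_j\lesssim h^\alpha$ to \eqref{eqcoupling}. For $j=N$, draw the $G_{Nk}$ with the stated laws, independently of each other and of everything else. Since $S_{Nk}=0$, they contribute $\lesssim m^{-1}\theta_N\le n^{-1}\le h^\alpha$.\hfill$\Box$

\section{Appendix: Asymptotics of the oracle and the adaptive estimator\label{sec:app2}}
Let $\cM$ be the compact convex set of symmetric $2\times2$ matrices with eigenvalues in $[\kappa,1/\kappa]$. We fix $\kappa=\kappa(R,\underline\Sigma,\bH)>0$ so small that $\cM$ contains $\bH$ and every symmetric matrix within distance $\kappa$ of some $\Sigma_t$. For $(M,\theta)\in\cM\times[0,1]$ set
\[
\psi(M,\theta)=\frac1{q(\theta M+(1-\theta)\bH)},\qquad J_n(M)=\frac1m\sum_j\theta_j^2\,\psi(M,\theta_j),\qquad g_n(M,\theta)=\frac{\psi(M,\theta)}{J_n(M)} .
\]
Because $\theta_j(M+\lambda_j\bH)=\theta_jM+(1-\theta_j)\bH$ and $q$ is homogeneous of degree two,
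\begin{equation}\label{wg}
q(M+\lambda_j\bH)^{-1}=\theta_j^2\,\psi(M,\theta_j),\qquad w_j(M)=m^{-1}\theta_j^2\,g_n(M,\theta_j).
\end{equation}

\begin{lem}\label{lem}
(a) The functions $\psi$, $1/J_n$, $g_n$ and $\partial_\theta g_n$ are bounded and Lipschitz in $M\in\cM$, uniformly in $n$ and $\theta\in[0,1]$.

(b) If $M_n\to M$ in $\cM$, then $1/J_n(M_n)\to V(M)$.
\end{lem}

\begin{proof}
(a) The function $\psi$ is the reciprocal of a polynomial that is positive on the compact convex set $\cM\times[0,1]$. So $\psi$ is bounded away from zero, and $\psi$ and $\partial_\theta\psi$ are bounded and Lipschitz. By \eqref{sums}, $J_n$ is bounded away from zero and Lipschitz, uniformly in $n$. The claims follow by taking reciprocals and products.

(b) We have $J_n(M_n)=\int_0^{\sqrt n}q(M_n+\lambda_{\lceil mz\rceil}\bH)^{-1}dz$, and $\lambda_{\lceil mz\rceil}\to\pi^2z^2$ for each $z>0$. By \eqref{wg} the integrand is $\lesssim(1+4z^2)^{-2}$. Dominated convergence gives $J_n(M_n)\to L/\pi$, where $L=\int_0^\infty(a+by^2+cy^4)^{-1}dy$ with $a,b,c$ from \eqref{abc}. The substitution $y\mapsto\sqrt{a/c}\,/y$ shows that $\sqrt a\,L=\int_0^\infty\sqrt c\,y^2(a+by^2+cy^4)^{-1}dy$. Adding the two expressions for $\sqrt a\,L$ and substituting $v=\sqrt c\,y-\sqrt a/y$, we find
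\[
2\sqrt a\,L=\int_0^\infty\frac{\sqrt c+\sqrt a\,y^{-2}}{ay^{-2}+b+cy^2}\,dy=\int_{-\infty}^\infty\frac{dv}{v^2+b+2\sqrt{ac}}=\frac{\pi}{\sqrt{b+2\sqrt{ac}}}.
\]
Thus $\pi/L=V(M)$.
\end{proof}

\subsection*{Proof of Theorem \ref{theo}}
\emph{Step 1: Reduction to independent summands.} With $G_{jk}$ from Proposition \ref{coupling} and $\Gamma:[0,1]\to\cM$, put
\[
\zeta_{jk}=n^{-1/4}\theta_j^2\big(G^X_{jk}G^Y_{jk}-(\Sigma_{kh})_{12}-\lambda_j\eta_{XY}\big),\qquad T_n(\Gamma)=\sum_{k,j}g_n(\Gamma_{kh},\theta_j)\,\zeta_{jk}.
\]
The $\zeta_{jk}$ are independent and centred. The Gaussian vector $\theta_j^{1/2}G_{jk}$ has its covariance matrix in $\cM$, so $\E[\zeta_{jk}^p]\lesssim(n^{-1/4}\theta_j)^p$ for $p=2,4$. By \eqref{sums},
\begin{equation}\label{mom}
\sum_j\E[\zeta_{jk}^2]\lesssim h,\qquad\sum_j\E[\zeta_{jk}^4]\lesssim n^{-1/2}h .
\end{equation}
From \eqref{wg}, $h/m=n^{-1/2}$ and $\sum_jw_j=1$ we get
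\begin{align*}
n^{1/4}\big(\widehat{IC}_n(\Gamma)-IC\big)-T_n(\Gamma)
&=n^{-1/4}\sum_{k,j}\theta_j^2\,g_n(\Gamma_{kh},\theta_j)\big(S^X_{jk}S^Y_{jk}-G^X_{jk}G^Y_{jk}\big)\\
&\quad+n^{1/4}\int_0^1\big(\Sigma_{\lfloor t\rfloor_h}-\Sigma_t\big)_{12}\,dt .
\end{align*}
As $g_n$ is bounded, the modulus of the right-hand side is at most a random variable that does not depend on $\Gamma$. By Proposition \ref{coupling} and H\"older continuity, this variable has expectation $\lesssim n^{1/4}h^\alpha\to0$. Therefore
\begin{equation}\label{red}
\sup_{\Gamma:[0,1]\to\cM}\big|n^{1/4}\big(\widehat{IC}_n(\Gamma)-IC\big)-T_n(\Gamma)\big|=o_P(1).
\end{equation}

\noindent\emph{Step 2: Oracle weights.} By \eqref{wg}, $\E[\zeta_{jk}^2]=n^{-1/2}\theta_j^2/\psi(\Sigma_{kh},\theta_j)$. Lemma \ref{lem} and bounded convergence give
\[
\var\big(T_n(\Sigma)\big)=n^{-1/2}\sum_{k,j}\frac{\theta_j^2\,\psi(\Sigma_{kh},\theta_j)}{J_n(\Sigma_{kh})^2}=\int_0^1\frac{dt}{J_n(\Sigma_{\lfloor t\rfloor_h})}\longrightarrow\int_0^1V(\Sigma_t)\,dt>0 .
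\]
By \eqref{mom}, the fourth moments of the independent summands of $T_n(\Sigma)$ add up to $O(n^{-1/2})$. Lyapunov's theorem and \eqref{red} prove \eqref{clt}.

\medskip
\noindent\emph{Step 3: Estimated weights.} The event $\Omega_n=\{\|\hat\Sigma-\Sigma\|_\infty\le\kappa\}$ has probability tending to one, and on it $\hat\Sigma$ takes values in $\cM$. By \eqref{red} and Slutsky's lemma, it remains to show that $T_n(\hat\Sigma^r)-T_n(\Sigma)=o_P(1)$ on $\Omega_n$. The function $\Sigma^r$ is deterministic, so Lemma \ref{lem}(a) and \eqref{mom} give
\[
\E\big[(T_n(\Sigma^r)-T_n(\Sigma))^2\big]\lesssim r^{2\alpha}\to0 .
\]
To compare $\hat\Sigma^r$ with $\Sigma^r$, define for integers $0\le i<1/r$ and $\theta\in[0,1]$
\[
U_i(\theta)=\sum_{k:\,\lfloor kh\rfloor_r=ir}\;\sum_{j:\,\theta_j>\theta}\zeta_{jk},\qquad
\Xi_n=\sum_i\Big(|U_i(0)|+\int_0^1|U_i(\theta)|\,d\theta\Big).
\]
These variables do not involve the pilot. Each $U_i(\theta)$ extends over at most $r/h$ blocks, so $\E[U_i(\theta)^2]\lesssim r$ by \eqref{mom}. Hence $\E[\Xi_n]\lesssim r^{-1/2}$.

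On $\Omega_n$ let $f_i=g_n(\hat\Sigma_{ir},\cdot)-g_n(\Sigma_{ir},\cdot)$. Inserting $f_i(\theta_j)=f_i(0)+\int_0^{\theta_j}f_i'(\theta)\,d\theta$ gives the pathwise identity
\[
T_n(\hat\Sigma^r)-T_n(\Sigma^r)=\sum_i\Big(f_i(0)\,U_i(0)+\int_0^1f_i'(\theta)\,U_i(\theta)\,d\theta\Big).
\]
By Lemma \ref{lem}(a), $|f_i|+|f_i'|\lesssim\|\hat\Sigma-\Sigma\|_\infty$ on $[0,1]$. Consequently, on $\Omega_n$,
\[
\big|T_n(\hat\Sigma^r)-T_n(\Sigma^r)\big|\lesssim\|\hat\Sigma-\Sigma\|_\infty\,\Xi_n=o_P(\sqrt r)\,O_P(r^{-1/2})=o_P(1).
\]
This proves \eqref{clt2}.\hfill$\Box$

\subsection*{Proof of Proposition \ref{pilot}}
As in Appendix \ref{sec:app1}, the $S_{1k}$ are independent centred Gaussian vectors, now with covariance matrices $\int\phi_{1k}(s)^2\Sigma_s\,ds+\lambda_1\bH$. These are bounded, since $\lambda_1\le\pi^2/m^2$. Thus $\E[\hat\Sigma_t]$ is an average of values $\Sigma_s$ with $|s-t|\le Kh$, and $\|\E[\hat\Sigma_t]-\Sigma_t\|\le R(Kh)^\alpha$.

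Each entry of $\hat\Sigma_t-\E[\hat\Sigma_t]$ is the mean $\bar\xi$ of $K$ independent centred products $\xi_k$ of Gaussian variables with bounded variances. Hence $\E[\exp(|\xi_k|/C)]\le2$ for a constant $C$. For such variables, Bernstein's inequality \citep[Section 2.8]{vershynin} states that
\[
\P(|\bar\xi|>y)\le2\exp\big(-\gamma K\min(y,y^2)\big),\qquad y>0,
\]
with $\gamma=\gamma(C)>0$. For $y=\beta\sqrt{\log (n)/K}$ and $\beta\ge1$, the right-hand side is at most $2n^{-\gamma\beta}$, because $K\ge\log n$. There are at most $n$ distinct sets $\mathcal K_t$, so a union bound with $\beta>1/\gamma$ completes the proof.\hfill$\Box$

\end{document}
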